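# Attendance Is the Limit of Compute-Aware Submodular Learning in Open Multi-Agent Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

A team with a submodular utility can reach half of its optimum by evaluating every agent-action pair once. Policy learning aims to avoid this cost by carrying knowledge between rounds. We determine how far this can go when the team keeps changing. Let the utility be fixed, and let each of $N$ agents be active at least a fraction $\delta$ of the time, with arbitrary correlations. For policies that have subexponential memory and make $O(N)$ marginal queries before acting, we prove that the best worst-case fraction of the stagewise optimum is exactly $\delta$. The bound allows unlimited training and computation, and a policy that ignores the team attains it. The proof constructs matroids with exponentially many dense, heavily overlapping sets of low rank, using an exact junta theorem on the Boolean cube. We also give a learner that uses one query per round and has $O(\sqrt T)$ regret, with no variation term, against $\delta(1-e^{-1/\delta})$ times the stagewise optimum. This factor is optimal among learners that make subexponentially many queries and whose policies do not depend on the current team.

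## 1 Introduction

When cooperating agents have overlapping contributions, their utility is naturally submodular. The sequential greedy rule then secures half of the optimum with one marginal query per agent-action pair (Fisher et al., 1978). In an open system, agents enter and leave, and the greedy rule has to be run again for each new team. A learned policy would pay this cost once and then serve every team cheaply.

Liu et al. (2026a) pursue this idea with SubMAPL, a Kullback-Leibler (KL) mirror-ascent method, and Liu et al. (2026b) run it under a budget on marginal queries. Both works bound the $1/2$-approximate regret against the optimum of each round. Their bounds contain an open-system tracking variation that depends on the learned policy and can grow linearly while agents keep moving. It is therefore open whether learning achieves sublinear regret under persistent turnover, and at which approximation factor.

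Earlier work answers this question under added assumptions. Foster and Rakhlin (2021) compete with the stagewise optimum under time-varying constraints, given an online regression oracle for the utility. Fujii (2025) studies agents that see only their own type. He finds the factor $1-1/e$ for independent types and $\Theta(1/\sqrt N)$ for correlated ones. His impossibility result does not cover a policy that sees the whole team. Balcan and Harvey (2018) show that matroid rank functions have no small approximate representation. Their hard sets must be nearly disjoint, whereas the teams of an open system may share a large fraction of their members.

**Contribution.** We answer the question in terms of the *attendance* $\delta$, a lower bound on the fraction of rounds in which each agent is active.

- We prove that the optimal factor for compute-limited policies is exactly $\delta$. The impossibility result covers every policy with at most $e^{\kappa N}$ bits of parameters, for a constant $\kappa>0$, however it was trained. For any fixed query budget, it persists over exponentially many rounds even if only one agent enters or leaves per round. In particular, the factor $1/2$ is out of reach when $\delta<1/2$.
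- We construct matroids in which exponentially many random sets of density about $\delta$ have rank close to a $\delta$ fraction of the total. This is the least that submodularity permits. The main tool is a variational problem on monotone Boolean functions whose minimizers depend on a bounded number of variables.
- We give a budgeted learner with factor $\alpha_\delta=\delta(1-e^{-1/\delta})$ and a regret bound that contains no variation term. We prove a matching bound for learners whose policies do not depend on the current team. For them, sublinear $1/2$-regret has a sharp threshold at $\delta\approx0.6275$.

**Organization.** Section 2 states the problem, and Section 3 collects basic inequalities. Section 4 presents the learner. Section 5 states the results, and Section 6 concludes. The proofs are in the Appendix.

## 2 Setup and Problem Statement

There is a pool of $N$ agents, each with $m\ge2$ actions. The ground set of agent-action pairs is $\Omega=[N]\times[m]$, of size $d=Nm$. In round $t=1,\dots,T$, a team $\mathcal N_t\subseteq[N]$ is active, with $d_t=m|\mathcal N_t|$ pairs. A *joint action* of a team contains one pair for each member. We write $A|_{\mathcal N}$ for the pairs of $A$ whose agents lie in $\mathcal N$.

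The learner observes $\mathcal N_t$, executes a joint action $A_t$ of that team, and earns $F(A_t)$. A *marginal query* returns $F(e\mid S)=F(S\cup\{e\})-F(S)$ for a pair $e$ and a set $S$ of the learner's choice.

**Assumption 1 (Utility).** The function $F:2^\Omega\to\mathbb R$ is normalized, monotone and submodular, and $F(\{e\})\le L$ for all $e\in\Omega$.

Keeping $F$ fixed isolates the effect of openness. This is a special case of the model of Liu et al. (2026b), so our impossibility results apply to that model too.

**Assumption 2 (Attendance).** The horizon is divided into windows of $W$ consecutive rounds. There are numbers $\pi_i\ge\delta$ such that, conditional on the history before any window, agent $i$ is active in $\pi_iW$ rounds of that window in expectation.

Agents may be correlated arbitrarily, and $\mathcal N_t$ may depend on earlier actions. Examples are periodic rotations and independent draws from any distribution over teams ($W=1$).

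Let $\mathrm{OPT}_t$ be the largest utility of a joint action of $\mathcal N_t$. The $\alpha$-approximate dynamic regret is

$$
\operatorname{Reg}^{\alpha}_T=\mathbb E\sum_{t=1}^T\big(\alpha\,\mathrm{OPT}_t-F(A_t)\big).
$$

For $\alpha=1/2$, this is the regret studied by Liu et al. (2026b).

**Definition 1 (Limited learner).** A learner is *$(B,Q)$-limited* if, in every round $t$:

1. all that it knows about $F$ before observing $\mathcal N_t$ is a string $M_t$ of at most $B$ bits;
2. it makes at most $Q$ adaptive marginal queries between observing $\mathcal N_t$ and acting.

The string $M_t$ may be any function of $F$, the earlier teams and the learner's random bits. The earlier teams, the random bits and the law of the schedule are available free of charge.

Thus training and computation are unrestricted. A neural policy stored in $B$ bits is $(B,0)$-limited, even if it is retrained with full access to $F$ after every round.

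**Problem 1 (Best learnable factor).** Find the largest $\alpha$ for which a learner with subexponential memory and a small query budget can guarantee sublinear $\operatorname{Reg}^\alpha_T$ under Assumptions 1 and 2.

## 3 Preliminaries: The Partition Multilinear Extension

Let $\mathcal P=\{x\in\mathbb R_+^\Omega:\sum_ax_{i,a}\le1\text{ for all }i\}$. We write $A\sim x$ when each agent $i$ independently selects action $a$ with probability $x_{i,a}$, and nothing with the remaining probability. The partition multilinear extension is $\tilde f(x)=\mathbb E_{A\sim x}F(A)$. With $A^{-i}$ denoting $A$ without the pair of agent $i$, its gradient is (Liu et al., 2026a)

$$
\nabla_{i,a}\tilde f(x)=\mathbb E_{A\sim x}\,F\big((i,a)\mid A^{-i}\big).\tag{1}
$$

By submodularity, $\nabla\tilde f$ is coordinatewise nonincreasing on $\mathcal P$. Moreover, $F(O)\le F(A)+\sum_{(i,a)\in O}F((i,a)\mid A^{-i})$ for every $O\subseteq\Omega$. Taking expectations gives

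$$
F(O)\le\tilde f(x)+\sum_{e\in O}\nabla_e\tilde f(x).\tag{2}
$$

Finally, let $A=\{e_1,e_2,\dots\}$ be a fixed set of pairs, and let a random team $\mathcal N$ contain each agent with probability at least $\delta$. Submodularity gives $F(A|_{\mathcal N})\ge\sum_{s:\,e_s\in A|_{\mathcal N}}F(e_s\mid\{e_1,\dots,e_{s-1}\})$. Hence

$$
\mathbb E\,F(A|_{\mathcal N})\ge\delta F(A).\tag{3}
$$

## 4 Attendance-Aware Policy Learning With Budgeted Queries

The learner keeps one categorical policy per agent and freezes it while the agent is absent. As in Liu et al. (2026b), it samples pairs and weights their feedback by inverse probabilities. The essential change is that marginal gains are measured against a random *subset* of the executed joint action. The retention probability is drawn from the density

$$
w(s)=\frac{e^{(s-1)/\delta}}{\alpha_\delta},\quad s\in[0,1],\qquad\text{where }\alpha_\delta=\delta\big(1-e^{-1/\delta}\big).
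$$

Exponential weights of this kind come from non-oblivious local search (Filmus and Ward, 2014) and its gradient versions (Zhang et al., 2022, 2025). Here $1/\delta$ takes the place that curvature has in those methods.

**Algorithm 1** (budget $1\le Q\le d$, step size $\eta$). Start from uniform policies $x_1$. In window $n$, do the following in each round $t$.

1. Execute $A_t$, in which each active agent draws its action independently from $x_n$.
2. Draw $s$ from $w$. Form $R_t$ by keeping each pair of $A_t$ independently with probability $s$.
3. Select $\min\{Q,d_t\}$ active pairs uniformly without replacement. Each is selected with probability $\rho_t=\min\{1,Q/d_t\}$.
4. Set $\hat v_{t,i,a}=\big(L-F((i,a)\mid R_t^{-i})\big)/\rho_t$ for the selected pairs, and $\hat v_{t,i,a}=0$ for all others.

At the end of the window, let $V_n$ be the sum of its vectors $\hat v_t$. Take the KL mirror step $x_{n+1,i,a}\propto x_{n,i,a}\exp(-\eta V_{n,i,a})$.

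All queries involve active agents only, and they can be made after acting.

## 5 Performance Analysis

Our main result identifies the factor in Problem 1. Matroid rank functions satisfy Assumption 1 with $L=1$.

**Theorem 1 (The optimal factor is $\delta$).** *Let $\delta\in(0,1)$.*

*(a) Under Assumptions 1 and 2, some $(N\lceil\log_2m\rceil,0)$-limited learner has $\operatorname{Reg}^\delta_T\le0$.*

*(b) For every $\varepsilon>0$ and $h\in\mathbb N$, there are $m$ and $\kappa>0$ such that the following holds for all large $N$. There is a schedule of independent, identically distributed teams that satisfies Assumption 2. On this schedule, for every $(e^{\kappa N},hN)$-limited learner and every $T$, some matroid rank function $F$ has $\mathrm{OPT}_t=F(\Omega)\ge\delta N/4$ in all rounds and*

$$
\mathbb E\sum_{t=1}^TF(A_t)\le(\delta+\varepsilon)\sum_{t=1}^T\mathrm{OPT}_t .
$$

The learner in (a) stores one action per agent. By (b), seeing the team and using exponentially more memory gains nothing in the worst case. Each round of the hard instance is a matroid intersection problem and can be solved exactly in polynomial time. The loss is caused entirely by the limits on memory and online queries.

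The allowance $hN$ is a fixed fraction $h/m$ of all pairs. So for $\delta<1/2$, beating the factor $\delta$ on these instances takes $\Omega(d)$ queries before acting, the same order as the greedy rule needs with no training.

The barrier does not rely on abrupt changes of the team.

**Corollary 2 (Slow turnover).** *For every $\delta\in(0,1)$, $\varepsilon>0$ and $Q\in\mathbb N$, there are $m$ and $\kappa>0$ such that the following holds for all large $N$. There is a schedule that satisfies Assumption 2 with $W=O(N)$, in which at most one agent enters or leaves per round. Consider any learner that accesses $F$ only through at most $Q$ marginal queries per round, and any multiple $T$ of $W$ with $QT\le e^{\kappa N}$. Then some matroid rank function gives $\operatorname{Reg}_T^{\delta+\varepsilon}=\Omega(NT)$.*

**Idea of the construction.** We draw exponentially many random teams and give each member of each team a secret action. The other pairs of team $j$ form a set $B_j$. We want the secret joint action to have full value, while $F(B_j)\approx\delta F(\Omega)$. By the argument behind (3), the latter is essentially the smallest value possible on average.

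We assign a cost to each monotone Boolean combination of the sets $B_j$. The value $F(S)$ is the cheapest way to cover $S$ by one combination together with single pairs. Unrestricted combinations could fit the secret actions, so we allow only combinations of at most $k$ sets. This restriction threatens submodularity, because the union or intersection of two such combinations involves up to $2k$ sets. We design the cost so that a cheapest combination never involves more than $k$ sets, even when $2k$ are available.

**Learning the policy.** Theorem 1(a) is given its stored joint action. Algorithm 1 learns its policy from the query budget alone and loses only a further factor $1-e^{-1/\delta}$.

**Theorem 3 (Regret without a variation term).** *Under Assumptions 1 and 2, Algorithm 1 with $\eta=L^{-1}\sqrt{2\ln m/(T(d/Q+W))}$ satisfies*

$$
\operatorname{Reg}^{\alpha_\delta}_T\le\alpha_\delta\,LN\sqrt{2T\,(d/Q+W)\ln m}.
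$$

The bound holds even if the team and its optimal joint action change in every round.

Call a learner *team-blind* if it fixes a joint action of the whole pool before observing $\mathcal N_t$ and then executes its restriction to $\mathcal N_t$. Algorithm 1 is team-blind. So is SubMAPL with frozen logits, whenever observations carry no information about the team.

**Theorem 4 (The factor $\alpha_\delta$ is optimal for team-blind learners).** *For every $\delta\in(0,1)$ and $\varepsilon>0$, there are $m$, $\kappa>0$ and arbitrarily large $N$ with the following property. There is a schedule of independent, identically distributed teams that satisfies Assumption 2. Consider any team-blind learner that accesses $F$ only through at most $e^{\kappa N}$ value or marginal queries in total, and any $T$. Then some $F\le1$ satisfying Assumption 1 gives $\operatorname{Reg}_T^{\alpha_\delta+\varepsilon}\ge\varepsilon T/2$.*

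| Attendance $\delta$ (Theorem 1) | 0.1 | 0.25 | 0.5 | 0.6275 | 0.75 | 1 |
|---|---|---|---|---|---|---|
| $\alpha_\delta$ (Theorems 3 and 4) | 0.099995 | 0.2454 | 0.4323 | 0.5000 | 0.5523 | 0.6321 |

**Scope.** The constants in Theorem 1(b) are very large, so the result is asymptotic. It shows that any better guarantee needs an assumption beyond submodularity and attendance. Independent attendance is one such assumption (Fujii, 2025). Coverage structure is another, since coverage functions have accurate sketches of polynomial size (Badanidiyuru et al., 2012).

One gap remains. Consider learners that see the team, make $O(N)$ queries before acting, and make polynomially many queries in total. Our results and the closed-system bound of Vondrák (2013) place their optimal factor between $\alpha_\delta$ and $\min\{\delta,1-1/e\}$. We do not determine it exactly.

## 6 Conclusion

Under persistent turnover, the attendance rate determines how much of the stagewise optimum a compute-limited policy can secure. No amount of training raises the worst-case factor above $\delta$, and one marginal query per round already reaches $\delta(1-e^{-1/\delta})$. Natural next questions are the gap stated above and the exact factor when a large fraction of the pairs can be evaluated before acting.

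## References

A. Badanidiyuru, S. Dobzinski, H. Fu, R. Kleinberg, N. Nisan, and T. Roughgarden. Sketching valuation functions. *SODA*, 2012.

M.-F. Balcan and N. J. A. Harvey. Submodular functions: Learnability, structure, and optimization. *SIAM Journal on Computing*, 47(3), 2018.

S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

J. Edmonds. Submodular functions, matroids, and certain polyhedra. *Combinatorial Structures and Their Applications*, 1970.

Y. Filmus and J. Ward. Monotone submodular maximization over a matroid via non-oblivious local search. *SIAM Journal on Computing*, 43(2), 2014.

M. L. Fisher, G. L. Nemhauser, and L. A. Wolsey. An analysis of approximations for maximizing submodular set functions II. *Mathematical Programming Study*, 8, 1978.

D. P. Foster and A. Rakhlin. On submodular contextual bandits. arXiv:2112.02165, 2021.

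E. Friedgut. Boolean functions with low average sensitivity depend on few coordinates. *Combinatorica*, 18(1), 1998.

K. Fujii. The power of mediators: Price of anarchy and stability in Bayesian games with submodular social welfare. arXiv:2506.02655, 2025.

J. Liu, L. Ballotta, Y. Yang, F. Li, Y. Tang, and R. Carli. Submodular policy learning for distributed task allocation in open multi-agent systems. arXiv:2608.14390, 2026a.

J. Liu, L. Ballotta, F. Li, Y. Tang, and R. Carli. Compute-aware submodular online learning in open multi-agent systems. arXiv:2611.34211, 2026b.

G. L. Nemhauser and L. A. Wolsey. Best algorithms for approximating the maximum of a submodular set function. *Mathematics of Operations Research*, 3(3), 1978.

A. A. Razborov. Lower bounds on the monotone complexity of some Boolean functions. *Doklady Akademii Nauk SSSR*, 281, 1985.

J. Vondrák. Symmetry and approximability of submodular maximization problems. *SIAM Journal on Computing*, 42(1), 2013.

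Q. Zhang, Z. Deng, Z. Chen, H. Hu, and Y. Yang. Stochastic continuous submodular maximization: Boosting via non-oblivious function. *ICML*, 2022.

Q. Zhang, Z. Wan, Y. Yang, L. Shen, and D. Tao. Near-optimal online learning for multi-agent submodular coordination: Tight approximation and communication efficiency. *ICLR*, 2025.

## Appendix A. Proof of Theorem 1

We first prove the junta theorem, then build the matroid, and then choose the hard instance.

### A.1 An exact junta theorem

Fix $0<p<q<1$ and an integer $\ell\ge1$. Put $\omega=q/(1-q)$, $\chi(1)=1$ and $\chi(0)=-\omega$. For a finite set $J$, let $\mu_r$ be the product measure on $\{0,1\}^J$ in which each coordinate equals $1$ with probability $r$. Write $z^{j\to b}$ for $z$ with coordinate $j$ set to $b$. An *up-set* is a subset of the cube that is closed under changing zeros to ones.

Define the *cost* of any $Y\subseteq\{0,1\}^J$ by

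$$
c(Y)=\mu_q(Y)+\frac q\ell\,\frac{d\mu_r(Y)}{dr}\Big|_{r=q}
=\frac1\ell\,\mathbb E_{\mu_q}\Big[\mathbf 1_Y(z)\Big(\ell+\sum_{j\in J}\chi(z_j)\Big)\Big].\tag{4}
$$

The cost is additive over disjoint sets, and the whole cube has cost $1$. Adding coordinates on which $Y$ does not depend leaves $c(Y)$ unchanged.

For an up-set $X$, let $X^{j,b}=\{z:z^{j\to b}\in X\}$. These are up-sets with $X^{j,0}\subseteq X\subseteq X^{j,1}$. Put $P_j=X^{j,1}\setminus X$, so that $\mu_r(P_j)=(1-r)\big(\mu_r(X^{j,1})-\mu_r(X^{j,0})\big)$. Differentiating one coordinate at a time gives the Margulis-Russo formula

$$
c(X)=\mu_q(X)+\frac\omega\ell\sum_{j\in J}\mu_q(P_j).\tag{5}
$$

Call an up-set $X$ *closed* if $c(X')\ge c(X)$ for every up-set $X'\supseteq X$.

**Lemma 5 (Decay outside a closed set).** *There is $\gamma>0$, depending only on $p$ and $q$, with the following property. If $X$ is closed, $U$ is an up-set and $P=U\setminus X$, then*

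$$
\mu_p(P)\le\big(e^{\ell/p}\mu_q(P)\big)^{1+\gamma}.
$$

*Proof.* **Step 1: fixing coordinates to zero.** Let $b_j$ be the indicator of $X^{j,1}$. It is a nondecreasing function that does not depend on $z_j$. For $Z\subseteq J$, let $\mathbb E_Z$ denote expectation when the coordinates in $Z$ are $0$ and the others are independent with bias $q$. We claim that, for every $Z$ and every up-set $U$,

$$
\mathbb E_Z\Big[\mathbf 1_{U\setminus X}\Big(\ell+\sum_{i\notin Z}\chi(z_i)-\omega\sum_{i\in Z}b_i\Big)\Big]\ge0.\tag{6}
$$

For $Z=\varnothing$, the left side is $\ell\,(c(X\cup U)-c(X))$, which is nonnegative because $X$ is closed.

Assume (6) for $Z$, and let $Z'=Z\cup\{j\}$ with $j\notin Z$. The claim for $Z'$ involves only points with $z_j=0$. Replacing $U$ by $U^{j,0}$, we may therefore assume that $U$ does not depend on $z_j$. Put $P=U\setminus X$ and

$$
\psi=\ell+\sum_{i\notin Z'}\chi(z_i)-\omega\sum_{i\in Z}b_i,\qquad
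a_0=\mathbb E_{Z'}\big[\mathbf 1_P(1-b_j)\psi\big],\qquad
a_1=\mathbb E_{Z'}\big[\mathbf 1_P\,b_j\,(\psi-\omega)\big].
$$

The claim for $Z'$ is $a_0+a_1\ge0$.

First apply (6) for $Z$ to the up-set $U\cap X^{j,1}$. All of its points outside $X$ have $z_j=0$, so we obtain $(1-q)a_1\ge0$.

Next apply (6) for $Z$ to $U$. For a point $z$ with $z_j=0$, we have $z^{j\to1}\in P$ exactly when $z\in P$ and $b_j(z)=0$. Also $\psi(z^{j\to1})\le\psi(z)$. Such a point and its upper neighbor together contribute at most

$$
(1-q)(\psi(z)-\omega)+q(\psi(z)+1)=\psi(z).
$$

Hence $a_0+(1-q)a_1\ge0$. Since $a_1\ge0$, this gives $a_0+a_1\ge0$ and proves (6).

**Step 2: a boundary inequality at every smaller bias.** Return to an arbitrary up-set $U$, and assume that $P=U\setminus X$ is nonempty. For $z\in P$, let $n^-(z)$ count the neighbors of $z$ outside $P$ that are obtained by lowering one coordinate. Let $n^+(z)$ count those obtained by raising one coordinate.

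For $i\notin Z$, an edge in direction $i$ with both ends in $P$ contributes zero to $\mathbb E_Z[\mathbf 1_P\chi(z_i)]$, because $q=(1-q)\omega$. For $i\in Z$ and $z\in P$, the point $z^{i\to1}$ lies outside $P$ exactly when $b_i(z)=1$. Thus (6) says that

$$
\mathbb E_Z\big[\mathbf 1_P(\ell+n^--\omega n^+)\big]\ge0.
$$

Let $r\in[p,q]$. If each coordinate is put in $Z$ independently with probability $1-r/q$, the resulting mixture is $\mu_r$. Writing $D^\pm=\mathbb E_{\mu_r}[n^\pm\mid P]$, we conclude that

$$
\omega D^+\le D^-+\ell.\tag{7}
$$

**Step 3: integration.** Put $y(r)=\ln(1/\mu_r(P))$. We use the subadditivity of entropy (Boucheron et al., 2013, Chapter 4). For $g\ge0$ on a product space, it bounds $\mathbb E[g\ln g]-\mathbb Eg\,\ln\mathbb Eg$ by the sum, over coordinates, of the expected entropy of $g$ in that coordinate alone.

Take $g=\mathbf 1_P$. An edge with only its upper end in $P$ has entropy $r\ln(1/r)$. An edge with only its lower end in $P$ has entropy $(1-r)\ln(1/(1-r))$. Dividing by $\mu_r(P)$ and using (7),

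$$
y(r)\le D^-\ln\frac1r+D^+\ln\frac1{1-r}\le\Gamma\,(D^-+\ell),
\qquad \Gamma=\ln\frac1p+\frac1\omega\ln\frac1{1-q}.
$$

Let $\varrho(r)=r/((1-r)\omega)$, which is less than $1$ for $r<q$. In the derivative of $\mu_r(P)$, edges inside $P$ again cancel. Using (7) once more,

$$
-r\,y'(r)=D^--\frac r{1-r}D^+\ \ge\ (1-\varrho(r))(D^-+\ell)-\ell\ \ge\ \frac{1-\varrho(r)}\Gamma\,y(r)-\ell .
$$

Let $G(r)=\int_p^r\frac{1-\varrho(s)}{s\Gamma}\,ds$. The last inequality gives $(e^Gy)'\le e^{G(q)}\ell/p$ on $[p,q]$. Integrating yields $y(p)\ge e^{G(q)}\big(y(q)-\ell/p\big)$. This is the lemma with $1+\gamma=e^{G(q)}>1$. ∎

Friedgut (1998) shows that a Boolean function of small total influence is close to a function of few coordinates, called a junta. Submodularity is an exact property, so we need an exact conclusion.

**Lemma 6 (Minimizers are juntas).** *For every $\theta\ge1$ there is an integer $k=k(p,q,\ell,\theta)\ge1$ with the following property. Let $J$ be finite, and let $\nu$ be a nonnegative measure on $\{0,1\}^J$ with $\nu\le\theta\mu_p$ pointwise. Then every up-set $X$ that minimizes $c(X)+\nu(X^{\mathsf c})$ among up-sets depends on at most $k$ coordinates.*

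*Proof.* Enlarging $X$ does not increase $\nu(X^{\mathsf c})$, so a minimizer is closed. Suppose that $X$ depends on coordinate $j$, so that $P_j\ne\varnothing$. The identity $\mu_r(X)=r\mu_r(X^{j,1})+(1-r)\mu_r(X^{j,0})$ and (4) give

$$
c(X)=q\,c(X^{j,1})+(1-q)\,c(X^{j,0})+\frac\omega\ell\mu_q(P_j).
$$

Since $c(X^{j,1})\ge c(X)$, it follows that $c(X)-c(X^{j,0})\ge\frac\omega\ell\mu_q(P_j)$. On the other hand, minimality gives

$$
c(X)-c(X^{j,0})\le\nu(X\setminus X^{j,0})\le\theta\frac p{1-p}\mu_p(P_j)\le\theta\omega\,\mu_p(P_j).
$$

Combining these bounds with Lemma 5 for $U=X^{j,1}$,

$$
\mu_q(P_j)\le\ell\theta\big(e^{\ell/p}\mu_q(P_j)\big)^{1+\gamma}.
$$

Hence $\mu_q(P_j)\ge\tau$, where $\tau=\big(\ell\theta e^{(1+\gamma)\ell/p}\big)^{-1/\gamma}$. Comparing $X$ with the whole cube shows that $c(X)\le1$. By (5), $X$ depends on at most $k=\lceil\ell/(\omega\tau)\rceil$ coordinates. ∎

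### A.2 The matroid

Now let $q$ be rational with denominator $q_0$, and let $k$ be given by Lemma 6. Let $\mathcal U_s$ be the family of up-sets in $\{0,1\}^K$ that depend on at most $s$ coordinates. For a map $\sigma:\Omega\to\{0,1\}^K$, write $\sigma_J(e)$ for the coordinates of $\sigma(e)$ in $J$.

The formula below has the form of Edmonds' (1970) construction of matroids from submodular functions. Replacing unions and intersections by simpler monotone functions recalls the approximation method of Razborov (1985).

**Lemma 7 (Rank function).** *Let $\lambda$ be a positive multiple of $\ell q_0^k$. Suppose that*

$$
|\{e\in\Omega:\sigma_J(e)=z\}|\le\theta\lambda\,\mu_p(z)\qquad\text{for all }|J|\le2k\text{ and }z\in\{0,1\}^J.\tag{8}
$$

*Then the following is a matroid rank function on $\Omega$:*

$$
F(S)=\min_{X\in\mathcal U_k}\Phi(S,X),\qquad\Phi(S,X)=\lambda c(X)+|S\setminus\sigma^{-1}(X)|.
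$$

*Proof.* For $X\in\mathcal U_k$, the function $r\mapsto\mu_r(X)$ is an integer polynomial of degree at most $k$. By (4) and (5), $\lambda c(X)$ is a nonnegative integer. Thus $F$ is integer-valued, $F(\varnothing)=0$, and adding one element raises $F$ by $0$ or $1$. It remains to prove submodularity.

We first show that

$$
F(S)\le\Phi(S,X)\qquad\text{for all }S\subseteq\Omega\text{ and }X\in\mathcal U_{2k}.\tag{9}
$$

Let $J$ be the set of coordinates on which $X$ depends, and put $\nu(z)=|\{e\in S:\sigma_J(e)=z\}|/\lambda$. By (8), $\nu\le\theta\mu_p$. Every up-set $Y$ on $J$ has $\Phi(S,Y)=\lambda(c(Y)+\nu(Y^{\mathsf c}))$. By Lemma 6, a minimizer over these $Y$ belongs to $\mathcal U_k$. This proves (9).

Let $X,X'\in\mathcal U_k$ attain $F(S)$ and $F(S')$. Additivity gives $c(X\cup X')+c(X\cap X')=c(X)+c(X')$. Checking each element of $\Omega$ separately then shows that

$$
\Phi(S\cup S',X\cup X')+\Phi(S\cap S',X\cap X')\le\Phi(S,X)+\Phi(S',X').
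$$

Both $X\cup X'$ and $X\cap X'$ lie in $\mathcal U_{2k}$. By (9), the left side is at least $F(S\cup S')+F(S\cap S')$. ∎

### A.3 The hard instance

**Lemma 8 (Hard family).** *For every $\delta\in(0,1)$, $\varepsilon>0$ and $h\in\mathbb N$, there are $m$ and $\kappa>0$ such that the following holds for all large $N$, with $K=\lceil e^{\kappa N}\rceil$. There are teams $\mathcal T_1,\dots,\mathcal T_K$, an integer $\lambda\ge\delta N/4$ and a random matroid rank function $F$ such that:*

*(a) every agent belongs to at least $\delta K$ of the teams;*

*(b) every realization has $F(\Omega)=\lambda$, and every $\mathcal T_j$ has a joint action of value $\lambda$;*

*(c) for every fixed map that assigns a joint action $A(j,M,y)$ of $\mathcal T_j$ to each $j\in[K]$, $M\in\{0,1\}^K$ and $y\in\{0,1\}^{hN}$,*

$$
\mathbb E\Big[\max_M\frac1K\sum_{j=1}^K\max_yF\big(A(j,M,y)\big)\Big]\le(\delta+\varepsilon)\lambda .
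$$

*Proof.* **Parameters.** We may assume $\varepsilon<1-\delta$. Choose, in this order:

- $\bar\delta=\delta+\varepsilon/8$, a rational $q\in(\bar\delta,\delta+\varepsilon/4)$, and an integer $\ell\ge4/\varepsilon$;
- $\zeta=\varepsilon\delta/16$ and an integer $m\ge2^{(h+3)/\zeta}$;
- $p=\bar\delta(1-1/m)$, $\theta=8m/\delta$, and $k$ from Lemma 6.

For large $N$, let $\lambda\in[\delta N/4,\delta N/2]$ be a multiple of $\ell q_0^k$.

**Random choices.** Put each agent $i$ in each team $\mathcal T_j$ with probability $\bar\delta$, and draw a uniform secret action $o_j(i)\in[m]$. All choices are independent. Define

$$
O_j=\{(i,o_j(i)):i\in\mathcal T_j\},\qquad B_j=(\mathcal T_j\times[m])\setminus O_j,\qquad\sigma_j(e)=\mathbf 1[e\in B_j].
$$

Each $\sigma(e)$ has law $\mu_p$, and the signatures $\sigma(i,\cdot)$ of different agents are independent. Conditional on $\mathcal T_j$ and $o_j$, the coordinates of $\sigma(e)$ other than $j$ still have law $\mu_p$. Let $\mathcal G$ be the event that

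$$
\begin{aligned}
|\{e\in\Omega:\sigma_J(e)=z\}|&\le2Nm\,\mu_p(z)&&\text{for all }|J|\le2k\text{ and all }z,\\
|\{e\in O_j:\sigma_J(e)=z\}|&\ge\tfrac12\bar\delta N\mu_p(z)&&\text{for all }|J|\le k,\ j\notin J\text{ and all }z.
\end{aligned}\tag{10}
$$

The two counts have means $Nm\mu_p(z)$ and $\bar\delta N\mu_p(z)$. Put $p_0=\min\{p,1-p\}^{2k}$. By Hoeffding's inequality over the agents, each condition fails with probability at most $e^{-N\bar\delta^2p_0^2/2}$. There are at most $2(2K+1)^{2k}$ conditions. With $\kappa=\bar\delta^2p_0^2/(8k)$, we get $\Pr(\mathcal G)\to1$.

Property (a) fails with probability at most $Ne^{-2(\bar\delta-\delta)^2K}$, which also tends to zero. We can therefore fix teams that satisfy (a) and for which $\mathcal G$ has probability at least $1/2$ over the secrets. Draw the secrets conditional on $\mathcal G$. Since $2Nm\le\theta\lambda$, condition (8) holds. Let $F$ be the rank function of Lemma 7.

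**Proof of (b).** Taking $X$ to be the whole cube shows that $F\le\lambda$. Let $X\in\mathcal U_k$. Every $e\in O_j$ has $\sigma_j(e)=0$, so $\sigma(e)\in X$ exactly when $\sigma(e)\in X^{j,0}$. We also have $\mu_p(X^{j,0})\le\mu_p(X)\le\mu_q(X)\le c(X)$. The second line of (10) gives

$$
|O_j\setminus\sigma^{-1}(X)|\ge\lambda\big(1-\mu_p(X^{j,0})\big)\ge\lambda(1-c(X)).
$$

Hence $F(O_j)=\lambda$.

**Proof of (c).** The up-set $\{z:z_j=1\}$ has cost $q(1+1/\ell)\le\delta+\varepsilon/2$, and its preimage is $B_j$. So every joint action $A$ of $\mathcal T_j$ satisfies

$$
F(A)\le(\delta+\varepsilon/2)\lambda+|A\cap O_j|.\tag{11}
$$

A tuple $(M,y_1,\dots,y_K)$ specifies the $K$ joint actions $A(j,M,y_j)$, and hence guesses for at most $NK$ distinct secrets. There are at most $2^{(h+1)NK}$ tuples. Before conditioning on $\mathcal G$, a fixed tuple makes at least $\zeta NK$ correct guesses with probability at most

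$$
2^{NK}m^{-\zeta NK}\le2^{-(h+2)NK}.
$$

After a union bound and conditioning on $\mathcal G$, the probability that any tuple does so is at most $2^{1-NK}$. This is below $\varepsilon/4$ for large $N$.

Outside that event, (11) bounds the quantity inside the expectation in (c) by $(\delta+\varepsilon/2)\lambda+\zeta N\le(\delta+3\varepsilon/4)\lambda$. On that event, the quantity is at most $\lambda$. This proves (c). ∎

**Proof of Theorem 1.** (a) Store an optimal joint action $A^\star$ of the whole pool, and execute $A^\star|_{\mathcal N_t}$. Apply (3) to the team of a uniformly random round. The expected total utility is at least $\delta TF(A^\star)$, and $F(A^\star)\ge\mathrm{OPT}_t$ by monotonicity.

(b) Take the family of Lemma 8. Set $\mathcal N_t=\mathcal T_{j_t}$, where the indices $j_t$ are independent and uniform. Assumption 2 holds with $W=1$. We may tell the learner the indices.

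Fix $t$, and condition on the learner's random bits and on $j_1,\dots,j_{t-1}$. These are independent of $F$ and $j_t$. Every marginal of a matroid rank function is $0$ or $1$. Therefore $A_t$ is a fixed function of $j_t$, the string $M_t$ and at most $hN$ answer bits. The string $M_t$ has at most $K$ bits and does not depend on $j_t$. Lemma 8(c) gives $\mathbb EF(A_t)\le(\delta+\varepsilon)\lambda$.

Sum over $t$ and choose a realization of $F$ for which the expected total is at most its average. By Lemma 8(b), $\mathrm{OPT}_t=\lambda$ in every round. ∎

## Appendix B. Proof of Corollary 2

Assume $\varepsilon<1-\delta$, and let $R=\lceil16/\varepsilon\rceil$. Apply Lemma 8 with attendance $\delta+\varepsilon/4$, accuracy $\varepsilon/4$ and $h=QR$. Use windows of length $W=RN$, and draw an independent uniform index $j$ for each window. Each agent $i\in\mathcal T_j$ enters in round $i$ of the window and leaves in round $(R-1)N+i$.

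At most one agent moves per round. The windows are independent and identically distributed, and $\pi_i\ge(1-1/R)(\delta+\varepsilon/4)\ge\delta$. Thus Assumption 2 holds.

In the middle $(R-2)N$ rounds of a window, the team is $\mathcal T_j$. Fix one such round, and condition on the learner's random bits and the earlier indices. The action is then a fixed function of three things: the index $j$, at most $QT\le K$ answer bits from earlier windows, and at most $QW=hN$ answer bits from the current window. The bits from earlier windows do not depend on $j$. By Lemma 8(c), the expected utility of the round is at most $(\delta+\varepsilon/2)\lambda$, while $\mathrm{OPT}_t=\lambda$.

Every other round contributes at least $-\lambda$ to the regret. Averaged over $F$,

$$
\operatorname{Reg}_T^{\delta+\varepsilon}\ge\lambda T\Big[\Big(1-\frac2R\Big)\frac\varepsilon2-\frac2R\Big]\ge\frac{\varepsilon\lambda T}4\ge\frac{\varepsilon\delta NT}{16}.
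$$

Some realization of $F$ attains this bound. ∎

## Appendix C. Proof of Theorem 3

**A fixed comparator.** Let $O_t$ be an optimal joint action of $\mathcal N_t$, and put

$$
\overline{\mathrm{OPT}}=\frac1T\sum_t\mathbb E\,\mathrm{OPT}_t,\qquad\bar o_e=\frac1T\sum_t\Pr(e\in O_t).
$$

By Assumption 2, $\sum_a\bar o_{i,a}=\pi_i$. Hence $u_{i,a}=\bar o_{i,a}/\pi_i$ defines a nonrandom policy. Averaging (2) gives

$$
\langle\nabla\tilde f(x),\bar o\rangle\ge\overline{\mathrm{OPT}}-\tilde f(x)\qquad\text{for every }x\in\mathcal P.\tag{12}
$$

**Reduction to linear regret.** For a round $t$ in window $n$, let $x^t$ be $x_n$ with the coordinates of absent agents set to zero. Put $\varphi_t(s)=\tilde f(sx^t)$, so that $\varphi_t(0)=0$ and $\mathbb E\varphi_t(1)=\mathbb EF(A_t)$. Let $g_t$ equal $\int_0^1w(s)\nabla\tilde f(sx^t)\,ds$ on active pairs and zero elsewhere. Since $w'=w/\delta$ and $w(1)=1/\alpha_\delta$, integration by parts gives

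$$
\langle g_t,x_n\rangle=\int_0^1w\varphi_t'\,ds=\frac{\varphi_t(1)}{\alpha_\delta}-\frac1\delta\int_0^1w\varphi_t\,ds.\tag{13}
$$

Let $\mathbb E_n$ denote expectation conditional on the history before window $n$. With sums running over the rounds of that window,

$$
\begin{aligned}
\mathbb E_n\sum_t\langle g_t,u\rangle
&\ge W\int_0^1w(s)\,\langle\nabla\tilde f(sx_n),\bar o\rangle\,ds\\
&\ge W\,\overline{\mathrm{OPT}}-W\int_0^1w(s)\tilde f(sx_n)\,ds\\
&\ge W\,\overline{\mathrm{OPT}}-\frac1\delta\,\mathbb E_n\sum_t\int_0^1w\varphi_t\,ds.
\end{aligned}\tag{14}
$$

The first line uses $\nabla\tilde f(sx^t)\ge\nabla\tilde f(sx_n)$, Assumption 2 and $\pi_iu_{i,a}=\bar o_{i,a}$. The second uses (12). The third applies (3) to an independent draw $A\sim sx_n$ and the team of a uniformly random round of the window.

Subtracting (13) from (14) cancels the integrals. Summing over windows,

$$
\operatorname{Reg}_T^{\alpha_\delta}\le\alpha_\delta\,\mathbb E\sum_n\sum_{t\in\text{window }n}\langle g_t,u-x_n\rangle.\tag{15}
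$$

**Bounding the linear regret.** Condition on the past and on $\mathcal N_t$. Given $s$, the set $R_t$ is distributed as $A\sim sx^t$. By (1), $\hat v_{t,e}$ has mean $L-g_{t,e}\in[0,L]$ on active pairs, and it vanishes on the others. Its second moment is at most $L^2d/Q$. Both $u$ and $x_n$ sum to one over the actions of each agent. So the expectation in (15) equals $\mathbb E\sum_n\langle V_n,x_n-u\rangle$.

The standard exponential-weights bound, which follows from $e^{-v}\le1-v+v^2/2$ for $v\ge0$, gives

$$
\sum_n\langle V_n,x_n-u\rangle\le\frac{N\ln m}\eta+\frac\eta2\sum_n\sum_{e\in\Omega}x_{n,e}V_{n,e}^2 .
$$

Expand $V_{n,e}^2$, and condition each cross term on the past of its later round. This yields $\mathbb E_nV_{n,e}^2\le WL^2(d/Q+W)$. There are $T/W$ windows and $\sum_ex_{n,e}=N$. The expectation in (15) is therefore at most

$$
\frac{N\ln m}\eta+\frac\eta2NTL^2\Big(\frac dQ+W\Big).
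$$

Substituting the stated $\eta$ completes the proof. ∎

## Appendix D. Proof of Theorem 4

We hide the optimal actions by the method of Nemhauser and Wolsey (1978) and Vondrák (2013). Fix a small $\zeta>0$ and a rational $\bar\delta\in(\delta,1)$ close to $\delta$. Let $\mu=\mu_{\bar\delta}$ on $\{0,1\}^K$, and let $|z|$ be the number of ones in $z$. Choose the constant $K$ so that $\mu(|z|<\delta K)\le\zeta$ and $1/(\bar\delta K)\le\zeta$.

**Agents and teams.** Let $n$ be large, with all numbers $n\mu(v)$ integral. For each $v$ with $|v|\ge\delta K$, create $n\mu(v)$ agents of type $v$. Then $(1-\zeta)n\le N\le n$. Team $\mathcal T_j$ consists of the agents whose type has $v_j=1$, so $|\mathcal T_j|\le\bar\delta n$. Each round uses an independent uniform $j\in[K]$. Assumption 2 holds with $W=1$.

**Utility.** The actions are $(b,s)\in[K]\times[R]$, where $R=\lceil2\ln(1/\zeta)/\zeta\rceil$. Each agent $i$ has an independent uniform secret $s_i\in[R]$. If $i$ has type $v$, the pair $(i,(b,s))$ puts load $1/(n\mu(v))$ on each point $z$ with $z^{b\to1}=v$. The $\mu$-average of this load is at most $1/(\bar\delta n)$.

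For $S\subseteq\Omega$, let $x_S(z)$ be the load on $z$ from pairs of $S$ with $s=s_i$. Let $y_S(z)$ be the load from its other pairs. Put $g(x)=e^{-x}$ for $x\le\zeta$, and $g(x)=e^{-\zeta}\max\{1+\zeta-x,0\}$ for $x\ge\zeta$. Define

$$
F(S)=\mathbb E_{z\sim\mu}\min\big\{1-\zeta,\ 1-g(x_S(z))e^{-y_S(z)}\big\}.
$$

The function $g$ is convex, nonincreasing and nonnegative. So $g(x_S(z))$ and $e^{-y_S(z)}$ are nonnegative, nonincreasing and supermodular in $S$, and their product has the same properties. Truncation and averaging preserve monotone submodularity. Hence $F$ satisfies Assumption 1.

If every $i\in\mathcal T_j$ plays $(j,s_i)$, then $x_S(z)=1$ for all $z$ with $|z|\ge\delta K$. Since $g(1)\le\zeta$, we have $\mathrm{OPT}_t\ge(1-\zeta)^2$.

**The secrets are hidden.** Define $\bar F$ in the same way as $F$, with $e^{-x}$ in place of $g(x)$. It depends only on the total loads $x_S+y_S$, and hence not on the secrets. Since $g(x)\le e^{-x}$, the two integrands can differ at $z$ only if $x_S(z)>\zeta$ and $x_S(z)+y_S(z)<\ln(1/\zeta)$.

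Fix $S$ and $z$ that satisfy the second inequality. Then $x_S(z)$ has mean at most $\zeta/2$. It is a sum of at most $n$ independent terms, each of size $O(1/n)$. By Hoeffding's inequality and a union bound over $z$, every fixed $S$ has $\Pr(F(S)\ne\bar F(S))\le e^{-\Omega(n)}$.

**Value of a team-blind action.** Fix a joint action $A$ of the pool. The pairs of $A|_{\mathcal T_j}$ with $b\ne j$ load only points with $z_j=1$, and their total load has $\mu$-average at most $1$. By Jensen's inequality on that half of the cube, their $\bar F$-value is at most $\bar\delta(1-e^{-1/\bar\delta})=\alpha_{\bar\delta}$. Each pair with $b=j$ adds at most $1/(\bar\delta n)$, and each agent has $b=j$ for just one $j$. Therefore

$$
\frac1K\sum_{j=1}^K\bar F(A|_{\mathcal T_j})\le\alpha_{\bar\delta}+\frac1{\bar\delta K}\le\alpha_{\bar\delta}+\zeta .
$$

Fix $t$, the learner's random bits and the earlier teams, and run the learner on $\bar F$. Its queries involve at most $2e^{\kappa N}$ sets. Those sets and the $K$ restrictions of its round-$t$ action do not depend on the secrets. For small $\kappa$ and large $n$, the functions $F$ and $\bar F$ agree on all of them with probability at least $1-\zeta$. On that event, the run on $F$ is identical. Thus $\mathbb EF(A_t)\le\alpha_{\bar\delta}+2\zeta$.

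Summing over $t$, some choice of secrets gives

$$
\operatorname{Reg}_T^{\alpha_\delta+\varepsilon}\ge T\big[(\alpha_\delta+\varepsilon)(1-\zeta)^2-\alpha_{\bar\delta}-2\zeta\big].
$$

This is at least $\varepsilon T/2$ once $\zeta$ and $\bar\delta-\delta$ are small enough. ∎
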